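\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,enumitem}
\usepackage[round,authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Sig}{\mathbf\Sigma}
\newcommand{\Id}{\mathbf I}
\newcommand{\V}{\mathbf V}

\begin{document}
\title{Universal Gaps Between the Largest Coordinates\\ of a High-Dimensional Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the gaps between the largest coordinates of a normalized sum of $n$ independent random vectors in $\R^d$ with sub-exponential entries. Gaussian approximation of the $k$th largest coordinate can fail once $\log d$ is of order $n^{1/3}$. We determine the nondegenerate covariance sequences for which Gaussian approximation of the gaps survives throughout the range $\log d=o(n)$. This happens if and only if the expected Gaussian maximum under $\Sig+s\Id$ has no asymptotic kink at $s=0$. The rescaled gaps then converge to independent exponential variables, and the wild bootstrap reproduces their law without moment matching. The criterion allows strong correlation and unequal variances, and it is generic under a ridge perturbation. For unit variances and bounded spectrum we also treat the gap between ranks $k$ and $K\to\infty$. The usual requirement $\log d\,\sqrt{(\log d)/n}\to0$ is then replaced by $\log K\,\sqrt{(\log d)/n}\to0$, provided $\log^2K=o(\log d)$. Both sample-size conditions are sharp.
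\end{abstract}

\section{Introduction}

Inference on many means often rests on a Gaussian approximation for the largest coordinate of a normalized sum. \citet{CCK13,CCK17} showed that this approximation tolerates a dimension $d$ that is exponential in a power of the sample size $n$. For bounded observations the optimal error over rectangles is now known to be of order $\log^{3/2}d/\sqrt n$, with no restriction on the correlations \citep{CCKK26}. Independent skewed coordinates attain this order, so $\log d=o(n^{1/3})$ is the limit of the general theory. For the $k$th largest coordinate $T_{n,[k]}$, \citet{Ding} proved first-order Gaussian and bootstrap bounds. \citet{SF26} obtained second-order expansions, extending those of \citet{Koike} for the maximum.

One example of \citet{SF26} suggests a further question. For independent exponential entries, they find that the Edgeworth correction to the distribution function of $T_{n,[k]}$ equals $-(t^2-1)f_k(t)/(3\sqrt n)$, where $f_k$ is the Gaussian density of the statistic. This is a displacement by $(t^2-1)/(3\sqrt n)$, and it does not depend on $k$. It should therefore cancel from the gaps $T_{n,[k]}-T_{n,[k+1]}$. How far do the gaps remain Gaussian after the order statistics have ceased to be so, and under what dependence?

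Earlier work treats special structures. Extremes of independent random walks are accessible through large deviations; see \citet{MY20}. Poisson statistics have been proved for particular random energy landscapes by \citet{BGK08} and, with a random centering, by \citet{CF26}. In regression, \citet{LTTT14} found exponential limits for statistics built from the leading gaps in an orthogonal Gaussian design. \citet[Corollary~2]{TT17} justified a test based on the first gap for non-Gaussian errors when $\log^{14+\epsilon}d=o(n)$. For correlated Gaussian vectors, \citet{Shen} gives anti-concentration bounds for gaps.

We answer the question when only the covariance matrix $\Sig$ and a coordinatewise tail bound are specified. Let $g(s)$ be the expected maximum of a $N(\bm0,\Sig+s\Id)$ vector. The gaps are asymptotically Gaussian for all data with $\log d=o(n)$ exactly when $g$ has no asymptotic kink at zero. In that case the $m$th gap is asymptotically exponential with rate $2mg'(0)$, and different gaps are asymptotically independent. No Stein kernel, density or mixing condition is needed. Under bounded spectrum we then follow the order statistics down to a growing rank $K$. This gives an explicit critical value for $T_{n,[k]}$ that is asymptotically exact whenever $\log d=o(n)$.

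The proof borrows its outline from spin glass theory. There, differentiability of a free energy yields the identities of \citet{GG98}, and these identities characterize Poisson--Dirichlet weights; see \citet{Pan13}. Versions for independent non-Gaussian couplings were developed by \citet{CH06} and \citet{AC16}. Here the observations need not contain an independent component in which to integrate by parts. We use instead the approximate inverse of $\Sig$ familiar from the debiased lasso \citep{JM14}, which isolates one coordinate at a time whatever the correlations are. The converse and the growing-rank theorem need separate arguments.

Section~\ref{sec:main} states the main results. Section~\ref{sec:ex} checks the criterion in examples and establishes sharpness, and Section~\ref{sec:con} concludes. Appendices~\ref{app:A} and~\ref{app:B} contain the proofs.

\medskip\noindent\textbf{Notation.}
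Limits are taken along a sequence of problems with $d\to\infty$, and $\Rightarrow$ denotes convergence in law. Put $[d]=\{1,\dots,d\}$ and
\[
L=\log d,\qquad \theta=\sqrt{2L}.
\]
We write $\bm e_j$ for the coordinate vectors, $\|\mathbf A\|_{\max}$ for the largest absolute entry of a matrix, and $\|Y\|_{\psi_1}=\inf\{c>0:\E e^{|Y|/c}\le2\}$. The functions $\Phi$ and $\bar\Phi$ are the standard normal distribution and survival functions. The variables $E_1,E_2,\dots$ are independent standard exponentials, and $\Gamma_m=E_1+\dots+E_m$. Constants $c,C$ do not depend on $n$ or $d$.

\section{Main Results}\label{sec:main}

\subsection{Limit law of the gaps}

For random vectors $\bm X_1,\dots,\bm X_n$ in $\R^d$, let $\bm S_n=n^{-1/2}\sum_i\bm X_i$. Denote its ordered coordinates by $T_{n,[1]}\ge\dots\ge T_{n,[d]}$, and put
\[
\Delta_{n,m}=T_{n,[m]}-T_{n,[m+1]}.
\]
Define $\Delta_{Z,m}$ in the same way from $\bm Z\sim N(\bm0,\Sig)$.

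\begin{assumption}\label{as:cov}
There are constants $0<\sigma_*\le\bar\sigma<\infty$ with $\lambda_{\min}(\Sig)\ge\sigma_*^2$ and $\max_j\Sigma_{jj}\le\bar\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:data}
The vectors $\bm X_i$ are independent and centered. For some constant $b$,
\[
\max_{i,j}\|X_{ij}\|_{\psi_1}\le b,\qquad \|\Var(\bm S_n)-\Sig\|_{\max}\to0,\qquad L/n\to0 .
\]
\end{assumption}

\begin{remark}
These are the eigenvalue and tail conditions of \citet{SF26} without their Stein kernels, so discrete data are allowed. Their coverage theorems require $\log^{12}(end)\le cn$. The actual covariance of $\bm S_n$ only has to be close to $\Sig$ entrywise. It may be singular, as it is in the bootstrap when $d>n$.
\end{remark}

For $s>-\sigma_*^2$ define
\[
g(s)=\E\max_{j\le d}Z^{(s)}_j,\quad \bm Z^{(s)}\sim N(\bm0,\Sig+s\Id),
\qquad\text{and}\qquad a_d=2g'(0).
\]
By Lemma~\ref{lem:width}, $g$ is continuously differentiable and $a_d\asymp\sqrt L$. We call the covariance sequence \emph{regular} if
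\begin{equation}\label{eq:reg}
g'(s_d)/g'(0)\to1\qquad\text{for every sequence }s_d\to0 .
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:cov}, the following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The covariance sequence is regular.
\item For every array satisfying Assumption~\ref{as:data} and every fixed $k$,
\[
a_d\,(\Delta_{n,1},2\Delta_{n,2},\dots,k\Delta_{n,k})\Rightarrow(E_1,\dots,E_k).
\]
\item For every array satisfying Assumption~\ref{as:data} with $\Var(\bm S_n)=\Sig$,
\[
\sup_t|\Prob(\Delta_{n,1}\le t)-\Prob(\Delta_{Z,1}\le t)|\to0 .
\]
\end{enumerate}
In (ii) and (iii) the choice of an array includes the choice of its sample sizes.
\end{theorem}

Theorem~\ref{thm:main} leaves room for only one universal law. If even the first gap admits a Gaussian approximation throughout the range $\log d=o(n)$, then all leading gaps are asymptotically independent exponentials. The whole covariance matrix enters through the single number $a_d$.

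This number cancels from ratios. For a regular sequence and fixed $k<K<M$,
\[
\frac{T_{n,[k]}-T_{n,[K]}}{\sum_{m=K}^{M-1}m\Delta_{n,m}}
\Rightarrow\frac{\sum_{m=k}^{K-1}E_m/m}{\sum_{m=K}^{M-1}E_m}.
\]
The lower order statistics thus supply an asymptotically exact critical value for $T_{n,[k]}$, with no resampling and no knowledge of $\Sig$.

\subsection{Wild bootstrap}

Let $w_1,\dots,w_n$ be i.i.d.\ multipliers with a fixed law of mean zero and variance one, independent of the data. Put $\bm S_n^*=n^{-1/2}\sum_iw_i(\bm X_i-\bar{\bm X})$, where $\bar{\bm X}$ is the sample mean. Write $\Delta^*_{n,m}$ for its gaps and $\Prob^*$ for probability given the data.

\begin{corollary}[No moment matching is needed]\label{cor:boot}
Suppose Assumptions~\ref{as:cov} and~\ref{as:data} hold, the covariance sequence is regular, and the multipliers are bounded. For fixed $k$,
\[
\sup_{\bm t\in\R^k}\bigl|\Prob^*(\Delta^*_{n,m}\le t_m,\ m\le k)-\Prob(\Delta_{n,m}\le t_m,\ m\le k)\bigr|\to0
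\]
in probability. If the $X_{ij}$ are uniformly bounded, the same holds for Gaussian multipliers and for the empirical bootstrap.
\end{corollary}

Corollary~\ref{cor:boot} covers Mammen, beta and Rademacher weights. In particular, Rademacher weights reproduce the gaps of skewed data although they erase the skewness.

\subsection{Gaps over a growing range of ranks}

We now impose the covariance conditions under which \citet{SF26} prove second-order accuracy of the single wild bootstrap, with the common variance scaled to one.

\begin{theorem}\label{thm:long}
Suppose Assumptions~\ref{as:cov} and~\ref{as:data} hold with $\Var(\bm S_n)=\Sig$, $\Sigma_{jj}=1$ for all $j$, and $\lambda_{\max}(\Sig)\le\Lambda$ for a constant $\Lambda$. Let $K\to\infty$ with
\begin{equation}\label{eq:K}
\log K\,\sqrt{L/n}\to0,\qquad \log K=o(\sqrt L).
\end{equation}
Then, for fixed $k$,
\[
\bigl(\theta\,(T_{n,[m]}-T_{n,[K]})-\log K\bigr)_{m\le k}\Rightarrow(-\log\Gamma_m)_{m\le k}.
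\]
\end{theorem}

With $K=d$, the first condition in \eqref{eq:K} would be the usual $L^3/n\to0$. The proof explains this: an error of order $\sqrt{L/n}$ is incurred each time the rank doubles. The second condition lets us ignore the curvature of the Gaussian tail, and it follows from the first when $L\ge\sqrt n$. Admissible sequences $K$ exist whenever $L=o(n)$. If $L=n^a$ with $0<a<1$, then $K$ may be any power of $n$.

\begin{corollary}[An explicit critical value]\label{cor:fwer}
In the setting of Theorem~\ref{thm:long}, let $\bm Y=\bm S_n+\bm\mu$, where $\bm\mu$ is deterministic and has $o(K)$ nonzero entries. Fix $\alpha\in(0,1)$, let $x_\alpha$ be the $\alpha$-quantile of $\Gamma_k$, and put
\[
\hat c=Y_{[K]}+\theta^{-1}\log(K/x_\alpha).
\]
Then $\Prob(\#\{j:\mu_j=0,\ Y_j>\hat c\}\ge k)\to\alpha$, and $\hat c/\theta\to1$ in probability.
\end{corollary}

The threshold $\hat c$ is a tail extrapolation of the kind proposed by \citet{Wei78} for independent samples. Here it gives asymptotically exact control of the $k$-familywise error rate. It also detects, with probability tending to one, any given coordinate with $\mu_j\ge(1+\epsilon)\theta$.

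\section{Examples}\label{sec:ex}

Regularity can be read off from the leading order of a Gaussian expectation.

\begin{proposition}[Regular covariance sequences]\label{prop:ex}
Suppose Assumption~\ref{as:cov} holds.
\begin{enumerate}[label=(\roman*)]
\item If $g(s)/\sqrt L\to g_\infty(s)$ for all $s$ near zero, then the sequence is regular if and only if $g_\infty$ is differentiable at zero. In that case $a_d\sim2g_\infty'(0)\sqrt L$.
\item Every covariance sequence has a subsequence along which $\Sig+s\Id$ is regular for all but countably many $s>-\sigma_*^2$.
\item Let $\Sig=\mathbf B+\sigma^2\mathbf R$, where $\sigma>0$ is fixed, $\mathbf B\succeq0$ has rank $o(L)$, and $\mathbf R$ is a correlation matrix with $\lambda_{\min}(\mathbf R)\ge c$. If $\lambda_{\max}(\mathbf R)=d^{o(1)}$ or $\max_{j\ne l}|R_{jl}|\to0$, then the sequence is regular and $a_d\sim\theta/\sigma$.
\end{enumerate}
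\end{proposition}

Part (iii) covers the stationary mixing model of \citet{SF26} and both of their simulation designs, including the equicorrelated one.

Much stronger dependence is allowed. Take about $d^a$ uncorrelated blocks of equal size, with unit variances and correlation $\rho$ within each block, where $0<a<\rho<1$. This is the covariance of a two-level generalized random energy model \citep{BK04}, for which $g_\infty(s)=\sqrt{2a\rho}+\sqrt{2(1-a)(1-\rho+s)}$ near zero. It is regular, with $a_d\sim\theta\sqrt{(1-a)/(1-\rho)}$.

A kink arises when two mechanisms tie for the maximum. If $\Sig$ is diagonal with $\lfloor\sqrt d\rfloor$ entries equal to $2$ and the others equal to $1$, then $g_\infty(s)=\max\{\sqrt{2+s},\sqrt{2+2s}\}$. This sequence is not regular.

The exponential model shows that neither sample-size condition can be relaxed.

\begin{proposition}[Sharpness]\label{prop:sharp}
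Let the $X_{ij}+1$ be independent standard exponentials, so that $\Sig=\Id$.
\begin{enumerate}[label=(\roman*)]
\item If $\liminf L/n>0$, then $\liminf\sup_t|\Prob(\Delta_{n,1}\le t)-\Prob(\Delta_{Z,1}\le t)|>0$.
\item If $L/n\to0$ and $\log K=o(\sqrt L)$, but $\liminf\log K\sqrt{L/n}>0$, then the conclusion of Theorem~\ref{thm:long} fails.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:con}

Between $\log d\asymp n^{1/3}$ and $\log d\asymp n$, non-Gaussian features of the data can move the largest coordinates far from their Gaussian positions. For regular covariance sequences they move together, and their relative positions keep a single limit law. For every other sequence satisfying Assumption~\ref{as:cov}, some data in this range already distort the first gap. The results are limit theorems: we give no convergence rates and no numerical study. It would be useful to have finite-sample bounds in terms of the modulus of continuity of $g'$.

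\appendix
\numberwithin{equation}{section}
\section*{Appendices}
Appendix~\ref{app:A} begins with the function $g$ and an approximate integration by parts formula. It then identifies the limit of the Gibbs weights and deduces the fixed-rank results. Appendix~\ref{app:B} treats growing ranks.

\section{Proofs of the main results}\label{app:A}

\subsection{The expected Gaussian maximum}

We use the Sudakov--Fernique inequality: the expected maximum of a centered Gaussian vector is monotone in the variances of its coordinate differences. We also use that $m$ independent standard normals have expected maximum between $\sqrt{2\log m}-C$ and $\sqrt{2\log m}$.

Let $\bm W\sim N(\bm0,\Sig-\sigma_*^2\Id)$ and $\bm G\sim N(\bm0,\Id)$ be independent. For $t>0$, let $J(t)$ be the almost surely unique maximizer of $W_j+tG_j$, and put $\Psi(t)=\E\max_j(W_j+tG_j)$. Then
\begin{equation}\label{eq:gPsi}
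g(s)=\Psi\bigl(\sqrt{\sigma_*^2+s}\bigr).
\end{equation}

\begin{lemma}\label{lem:width}
Under Assumption~\ref{as:cov}, $\Psi$ is convex and continuously differentiable, with $\Psi'(t)=\E G_{J(t)}$ and $|\Psi'|\le\theta$. Moreover, $c_0\sqrt L\le a_d\le\theta/\sigma_*$ for a constant $c_0>0$ and all large $d$.
\end{lemma}

\begin{proof}
The maximum is convex in $t$, and uniqueness of the maximizer gives the formula for $\Psi'$. A differentiable convex function is continuously differentiable. The bound $|\Psi'|\le\theta$ and the upper bound on $a_d$ follow.

Since $\Var(Z_j-Z_l)\le4\bar\sigma^2$, Sudakov--Fernique gives $g(s)\ge\{1+s/(2\bar\sigma^2)\}^{1/2}g(0)$ for $s>0$. Hence $a_d\ge g(0)/(2\bar\sigma^2)$. Finally, $g(0)\ge\sigma_*\E\max_jG_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
A diagonal argument shows that \eqref{eq:reg} is equivalent to
\begin{equation}\label{eq:reg2}
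\lim_{\delta\downarrow0}\limsup_{d\to\infty}\sup_{|s|\le\delta}|g'(s)-g'(0)|/\sqrt L=0 .
\end{equation}

(i) The convex functions $\Psi/\sqrt L$ converge near $\sigma_*$. If their limit is differentiable at $\sigma_*$, then $\Psi'(t_d)/\sqrt L$ converges to its derivative whenever $t_d\to\sigma_*$ \citep[Theorem~24.5]{Roc70}. This derivative is positive by Lemma~\ref{lem:width}, so \eqref{eq:reg} follows. Conversely, \eqref{eq:reg2} gives $g_\infty(s)+g_\infty(-s)-2g_\infty(0)=o(s)$. The one-sided derivatives of $g_\infty$ exist by \eqref{eq:gPsi} and convexity, so they agree at zero.

(ii) The functions $\Psi/\sqrt L$ are uniformly Lipschitz and locally bounded. Along a subsequence they converge to a convex function, which is differentiable outside a countable set. Apply (i) to $\Sig+s\Id$.

(iii) A $N(\bm0,\mathbf B)$ vector has expected maximum norm at most $\bar\sigma\sqrt{\operatorname{rank}\mathbf B}=o(\sqrt L)$. It therefore suffices to compute $g_\infty$ for $\mathbf B=\mathbf0$. In that case $g(s)\le\theta\sqrt{\sigma^2+s}$. If $d'$ indices have pairwise $|R_{jl}|\le\eta$, then for small $\eta$ and $|s|$ Sudakov--Fernique gives
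\begin{equation}\label{eq:lower}
g(s)\ge\{\sigma^2(1-\eta)+s\}^{1/2}\bigl(\sqrt{2\log d'}-C\bigr).
\end{equation}
Since $\sum_lR_{jl}^2\le\lambda_{\max}(\mathbf R)$, a greedy choice yields $d'\ge d\eta^2/\lambda_{\max}(\mathbf R)$. Under the second hypothesis we may take $d'=d$ for large $d$. Letting $d\to\infty$ and then $\eta\downarrow0$ gives $g_\infty(s)=\sqrt{2(\sigma^2+s)}$. Now apply (i).
\end{proof}

\subsection{Approximate integration by parts}

In this subsection the $\bm X_i$ are independent centered vectors of any dimension with $\|X_{ij}\|_{\psi_1}\le b$. Nothing is assumed about $\V=\Var(\bm S_n)$. Let $\lambda>0$ satisfy $\tau:=\lambda/\sqrt n\to0$. Put $\bm\xi_i=\bm X_i/\sqrt n$, let $\bm\xi_i'$ be an independent copy, and set
\[
\mathcal Z_i=\{t\bm\xi_i+t'\bm\xi_i':|t|,|t'|\le1\}.
\]
Call a collection of positive smooth functions \emph{tame} if, for every $q\ge1$, there is a constant $C_q$ such that for all large $d$
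\begin{equation}\label{eq:tame}
\Bigl\|\frac{M(\bm x)}{M(\bm x+\bm\zeta_0)}\Bigr\|_{L^q}\le C_q,\qquad
\bigl\|\nabla^rM(\bm x+\bm\zeta_0)[\bm\zeta_1,\dots,\bm\zeta_r]\bigr\|_{L^q}\le C_q\tau^rM(\bm x).
\end{equation}
These bounds must hold for every member $M$, all deterministic $\bm x$, all $i$, all $\bm\zeta_0,\bm\zeta_1,\bm\zeta_2\in\mathcal Z_i$, and $r=0,1,2$.

\begin{lemma}\label{lem:tame}
The positive constants and the functions $e^{\lambda x_j}$ form a tame collection. Given a tame collection, the reciprocals of its members, the products of two members, and the sums of arbitrarily many members form tame collections.
\end{lemma}

\begin{proof}
For $\bm\zeta\in\mathcal Z_i$ we have $\|\lambda\zeta_j\|_{\psi_1}\le2b\tau\to0$, which proves the first claim. Products and reciprocals are handled by the rules of differentiation and H\"older's inequality. For $M=\sum_aM_a$, the second bound in \eqref{eq:tame} follows from Minkowski's inequality. The first follows in the same way from Jensen's inequality in the form
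\[
\frac{M(\bm x)}{M(\bm x+\bm\zeta_0)}\le\sum_a\frac{M_a(\bm x)}{M(\bm x)}\,\frac{M_a(\bm x)}{M_a(\bm x+\bm\zeta_0)}.\qedhere
\]
\end{proof}

Define the smooth maximum and the Gibbs weights by
\[
f_\lambda(\bm x)=\frac1\lambda\log\sum_je^{\lambda x_j},\qquad
p_j(\bm x)=\partial_jf_\lambda(\bm x)=\frac{e^{\lambda x_j}}{\sum_le^{\lambda x_l}} .
\]
The $p_j$ are tame by Lemma~\ref{lem:tame}, and $\nabla\log p_j=\lambda(\bm e_j-\bm p)$.

\begin{lemma}[Integration by parts with relative error]\label{lem:ibp}
Let $M\le1$ and $M_1$ belong to a tame collection. Let $\chi$ be a fixed bounded function with two bounded continuous derivatives, and put $F=M\chi(\log M_1)$. For all large $d$ and every $\bm v$,
\[
\bigl|\E\{\bm v^\top\bm S_nF(\bm S_n)\}-\E\{\bm v^\top\V\nabla F(\bm S_n)\}\bigr|
\le C\lambda\tau\,(\bm v^\top\V\bm v)^{1/2}\,\E M(\bm S_n).
\]
\end{lemma}

\begin{proof}
Let $\bm S^i=\bm S_n-\bm\xi_i$. By independence and centering, the difference on the left equals
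\[
\sum_i\E\bigl[\bm v^\top\bm\xi_i\,\{F(\bm S^i+\bm\xi_i)-F(\bm S^i)-\bm\xi_i^\top\nabla F(\bm S^i+\bm\xi_i')\}\bigr].
\]
The expression in braces is
\[
\int_0^1\!\!\int_0^1\nabla^2F\bigl(\bm S^i+st\bm\xi_i+(1-s)\bm\xi_i'\bigr)[\bm\xi_i,t\bm\xi_i-\bm\xi_i']\,ds\,dt .
\]
By \eqref{eq:tame} and H\"older's inequality, its $L^2$ norm given $\bm S^i$ is at most $C\tau^2M(\bm S^i)$. The first bound in \eqref{eq:tame} and Jensen's inequality give $M(\bm x)\le C\,\E M(\bm x+\bm\xi_i)$, so $\E M(\bm S^i)\le C\,\E M(\bm S_n)$. It remains to use Cauchy--Schwarz, the bound $\sum_i\|\bm v^\top\bm\xi_i\|_{L^2}\le(n\bm v^\top\V\bm v)^{1/2}$, and $\sqrt n\tau^2=\lambda\tau$.
\end{proof}

The next lemma is the Lindeberg argument of \citet{Cha05}, adapted to coordinatewise tail bounds.

\begin{lemma}[Leading order of the maximum]\label{lem:first}
Let $\bm Z_{\V}\sim N(\bm0,\V)$.
\begin{enumerate}[label=(\alph*)]
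\item For large $d$, $|\E f_\lambda(\bm S_n)-\E f_\lambda(\bm Z_{\V})|\le C\lambda\tau$ and $\Var f_\lambda(\bm S_n)\le C$.
\item For $|t|\le\sqrt n/(2b)$, $\log\E e^{tS_{n,j}}\le t^2V_{jj}/2+C|t|^3/\sqrt n$.
\item In dimension $d$ with $L=o(n)$, $\max_jS_{n,j}=\E\max_jZ_{\V,j}+o_P(\sqrt L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le t\le1$, tameness of the $p_j$ and $\sum_jp_j=1$ give
\[
\E\bigl|\nabla^3f_\lambda(\bm x+t\bm\xi_i)[\bm\xi_i,\bm\xi_i,\bm\xi_i]\bigr|
\le\sum_j\E\bigl|\xi_{ij}\nabla^2p_j(\bm x+t\bm\xi_i)[\bm\xi_i,\bm\xi_i]\bigr|\le C\tau^2/\sqrt n .
\]
The same bound holds for a Gaussian vector with the covariance of $\bm\xi_i$. Replacing the summands one at a time proves the first claim in (a). Similarly, $\|f_\lambda(\bm x+\bm\xi_i)-f_\lambda(\bm x)\|_{L^2}\le C/\sqrt n$, and the Efron--Stein inequality bounds the variance.

Part (b) follows from $e^y\le1+y+y^2/2+|y|^3e^{|y|}$. For (c), take $\lambda=\beta\sqrt L$, so that $0\le f_\lambda(\bm x)-\max_jx_j\le\sqrt L/\beta$. Apply (a), and let first $d\to\infty$ and then $\beta\to\infty$.
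\end{proof}

\subsection{The Gibbs weights}

Fix $\kappa=\min\{1/2,\,c_0\sigma_*/7\}$, with $c_0$ from Lemma~\ref{lem:width}. Let $\mathcal K$ be the set of nonincreasing nonnegative sequences with sum at most one. It is compact in the product topology. The Poisson--Dirichlet sequence with parameters $(\kappa,0)$ is
\[
Q_m=(D/\Gamma_m)^{1/\kappa},\qquad D=\Bigl(\sum_l\Gamma_l^{-1/\kappa}\Bigr)^{-\kappa}.
\]
We use the following fact; see \citet{PY97} and \citet[Chapters~3 and~4]{Pit06}. Given $\bm Q$, draw labels independently from $\bm Q$, and partition $[r]$ according to equality of the first $r$ labels. Conditionally on this partition alone, the next label joins a block $B$ with probability $(|B|-\kappa)/r$. Otherwise it starts a new block.

\begin{proposition}\label{prop:PD}
Suppose Assumption~\ref{as:cov} holds and the covariance sequence is regular. Let the pairs $(\bm X_i,\tilde{\bm X}_i)$, $i\le n$, be independent. Suppose that both arrays satisfy Assumption~\ref{as:data} and that $\|\Cov(\bm S_n,\tilde{\bm S}_n)\|_{\max}\to0$. If $a_d/\lambda\to\kappa$, then the decreasing rearrangements of $\bm p(\bm S_n)$ and $\bm p(\tilde{\bm S}_n)$ converge in law in $\mathcal K^2$ to two independent copies of $\bm Q$.
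\end{proposition}

For a single array we apply the proposition with an independent copy as the second array.

\begin{proof}
For large $d$ we have $6\sqrt L/\sigma_*\le\lambda\le C\sqrt L$, and hence $\tau\to0$. Write $\V=\Var(\bm S_n)$. We use a small parameter $\eta>0$, on which the Gibbs weights do not depend. The symbols $o(1)$ and $o_P(1)$ refer to $d\to\infty$ with $\eta$ fixed. The symbol $o_\eta(1)$ denotes a deterministic quantity with $\lim_{\eta\downarrow0}\limsup_d|o_\eta(1)|=0$.

\emph{Step 1: dual vectors.}
Let $\bm v_j$ minimize $\frac12\bm v^\top\Sig\bm v-\bm e_j^\top\bm v+\eta\|\bm v\|_1$. The optimality conditions give $\|\Sig\bm v_j-\bm e_j\|_\infty\le\eta$ and
\[
\bm v_j^\top\Sig\bm v_j+\eta\|\bm v_j\|_1=\bm e_j^\top\bm v_j\le\sigma_*^{-1}(\bm v_j^\top\Sig\bm v_j)^{1/2}.
\]
Thus both terms on the left are at most $\sigma_*^{-2}$. In particular, $\|\bm v_j\|_1$ is bounded for fixed $\eta$. For large $d$ and all $j$, it follows that
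\begin{equation}\label{eq:dual}
\|\V\bm v_j-\bm e_j\|_\infty\le2\eta,\qquad
\|\Cov(\tilde{\bm S}_n,\bm S_n)\bm v_j\|_\infty\le\eta,\qquad
\bm v_j^\top\V\bm v_j\le2\sigma_*^{-2}.
\end{equation}
Put $H_j=\bm v_j^\top\bm S_n$. The variables $\bm v_j^\top\bm X_i$ have $\psi_1$ norm at most $b/(\eta\sigma_*^2)$. Lemma~\ref{lem:first}(b), with $t=\pm\sigma_*\sqrt L$, gives $\E\exp(\sigma_*\sqrt L\max_j|H_j|)\le e^{2L+o(L)}$. Therefore
\begin{equation}\label{eq:Hmax}
\E\bigl(\max_j|H_j|-3\sqrt L/\sigma_*\bigr)_+\to0 .
\end{equation}

\emph{Step 2: a sampling identity.}
Given both arrays, draw $J_1,J_2,\dots$ from $\bm p(\bm S_n)$ and $\tilde J_1,\tilde J_2,\dots$ from $\bm p(\tilde{\bm S}_n)$, all independently. Let $\Pi_r$ and $\tilde\Pi_r$ be the induced partitions of $[r]$. Fix a partition $\pi$ of $[r]$, a block $B$ of $\pi$, an element $m\in B$, and an event $\mathcal A=\{\tilde\Pi_{r'}=\tilde\pi\}$. The choice $r'=1$ makes $\mathcal A$ the sure event.

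For labels $(j_a)$ with pattern $\pi$ and $(l_a)$ with pattern $\tilde\pi$, consider the tame function
\[
F(\bm x,\tilde{\bm x})=\prod_{a\le r}p_{j_a}(\bm x)\prod_{a\le r'}p_{l_a}(\tilde{\bm x})
\]
on $\R^{2d}$. Its gradient has $\ell_1$ norm at most $2(r+r')\lambda F$, and
\[
\partial F/\partial x_{j_m}=\lambda F\{|B|-rp_{j_m}(\bm x)\}.
\]
Apply Lemma~\ref{lem:ibp} to $F$ with $\bm v=(\bm v_{j_m},\bm0)$, use \eqref{eq:dual}, and divide by $\lambda$. The functions $F$ sum to at most one over the labels. Summation therefore gives
\begin{equation}\label{eq:GG}
r\,\Prob(\Pi_r=\pi,\ J_{r+1}=J_m,\ \mathcal A)
=\E\bigl[|B|-H_{J_m}/\lambda;\ \Pi_r=\pi,\ \mathcal A\bigr]+O(\eta+\tau).
\end{equation}
The implied constant does not depend on $\eta$.

\emph{Step 3: sampled coordinates are nearly maximal.}
Let $z_r=\Prob(J_1\notin\{J_2,\dots,J_r\})$. Take $r'=1$ and sum \eqref{eq:GG} over the partitions that contain the block $B=\{1\}$. By \eqref{eq:Hmax} and $\lambda\ge6\sqrt L/\sigma_*$,
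\[
r(z_r-z_{r+1})\ge z_r/2+o_\eta(1).
\]
Hence $\limsup_dz_{r+1}\le\{1-1/(2r)\}\limsup_dz_r$, and so $\lim_r\limsup_dz_r=0$. Moreover,
\[
z_r=\E(1-p_{J_1})^{r-1}\ge e^{-1}\Prob(p_{J_1}\le1/r),\qquad
p_{J_1}\le e^{-\lambda(T_{n,[1]}-S_{n,J_1})} .
\]
It follows that
\begin{equation}\label{eq:top}
T_{n,[1]}-S_{n,J_1}=O_P(1/\lambda).
\end{equation}

\emph{Step 4: concentration of $H_{J_1}$.}
Take $s=\pm\sqrt\eta$. By \eqref{eq:dual}, for large $d$ the covariance of $(S_{n,j}+sH_j)_{j\le d}$ is within $C_1\eta$ of $\Sig+2s\Id$ in the maximum norm, where $C_1=5+2\sigma_*^{-2}$. The variances of its coordinate differences are thus at most those under $\Sig+(2s+2C_1\eta)\Id$. Lemma~\ref{lem:first}(c), Sudakov--Fernique and \eqref{eq:reg2} give
\begin{align*}
\max_j(S_{n,j}+sH_j)&\le g(2s+2C_1\eta)+o_P(\sqrt L)\\
&=g(0)+sa_d+\{|s|\,o_\eta(1)+o_P(1)\}\sqrt L .
\end{align*}
In the same way,
\[
T_{n,[1]}\ge g(-2\|\V-\Sig\|_{\max})+o_P(\sqrt L)=g(0)+o_P(\sqrt L).
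\]
Evaluate the first maximum at $j=J_1$ and use \eqref{eq:top}. For both signs of $s$ we obtain
\[
s(H_{J_1}-a_d)\le\{|s|\,o_\eta(1)+o_P(1)\}\sqrt L .
\]
Therefore $|H_{J_1}-a_d|\le\{o_\eta(1)+o_P(1)\}\sqrt L$. Together with \eqref{eq:Hmax}, this yields
\begin{equation}\label{eq:slope}
\E|H_{J_1}/\lambda-\kappa|=o_\eta(1).
\end{equation}

\emph{Step 5: identification of the limit.}
Insert \eqref{eq:slope} into \eqref{eq:GG} and let $\eta\downarrow0$:
\[
\Prob(\Pi_r=\pi,\ J_{r+1}=J_m,\ \mathcal A)-\frac{|B|-\kappa}{r}\,\Prob(\Pi_r=\pi,\ \mathcal A)\to0 .
\]
Let $P_\kappa(\pi)$ be the probability of $\pi$ under sampling from $\bm Q$. Induction on $r$ gives $\Prob(\Pi_r=\pi,\mathcal A)-P_\kappa(\pi)\Prob(\mathcal A)\to0$. Exchanging the two arrays gives $\Prob(\mathcal A)\to P_\kappa(\tilde\pi)$.

The power sums $\sum_jp_j^m$, $m\ge2$, are continuous on $\mathcal K$ and separate its points. The expectation of a product of power sums of the two weight vectors is a finite sum of probabilities $\Prob(\Pi_r=\pi,\tilde\Pi_{r'}=\tilde\pi)$. The Stone--Weierstrass theorem on $\mathcal K^2$ completes the proof.
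\end{proof}

\subsection{The characterization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i)$\Rightarrow$(ii). Take $\lambda=a_d/\kappa$. Proposition~\ref{prop:PD} gives, jointly for $m\le k$,
\[
a_d\Delta_{n,m}=\kappa\log(p_{[m]}/p_{[m+1]})\Rightarrow\log(\Gamma_{m+1}/\Gamma_m).
\]
The variables $m\log(\Gamma_{m+1}/\Gamma_m)$ are independent standard exponentials.

(ii)$\Rightarrow$(iii). Apply (ii) to the given array and to a Gaussian array. The common limit law is continuous.

(iii)$\Rightarrow$(i). Suppose that $s_d\to0$ and that $g'(s_d)/g'(0)$ stays away from one along a subsequence. We construct an array that violates (iii). Put
\[
\sigma=\sigma_*,\qquad t_d=\sqrt{\sigma^2+s_d},\qquad n=\lceil L/(|s_d|+1/L)\rceil .
\]
Then $L/n\to0$ and $t_d-\sigma=o(\sqrt{L/n})$. Consider the two arrays
\[
X^\pm_{ij}=W_{ij}\pm\sigma(E_{ij}-1),
\]
where the $\bm W_i$ are copies of $\bm W$, the $E_{ij}$ are standard exponentials, and all of these are independent. Both arrays satisfy Assumption~\ref{as:data} with covariance exactly $\Sig$.

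Their normalized sums can be realized as $W_j+\sigma q_\pm(G_j)$, where $q_\pm$ is the increasing map from $N(0,1)$ to the law of $\pm(\Gamma_n-n)/\sqrt n$. Cram\'er's theorem \citep[Chapter~VIII]{Pet75} states that, for $0\le y=o(\sqrt n)$,
\[
\log\frac{\Prob\{q_\pm(G_1)>y\}}{\bar\Phi(y)}=\pm\frac{y^3}{3\sqrt n}+O\Bigl(\frac{y^4}n+\frac{1+y}{\sqrt n}\Bigr).
\]
The lower tail for one sign is the upper tail for the other. The normal hazard rate is of order $1+|y|$ for $y\ge-1$ and is asymptotic to $y$ at infinity. Inversion therefore gives
\begin{equation}\label{eq:CF}
q_\pm(x)=x\pm\frac{x^2}{3\sqrt n}+o(L/\sqrt n)\qquad\text{uniformly for }|x|\le2\sqrt L .
\end{equation}
With probability tending to one, all the $G_j$ lie in this range.

Let $J_\pm$ maximize $W_j+\sigma q_\pm(G_j)$. Along a further subsequence,
\[
L^{-1/2}\bigl(G_{J(\sigma)},\,G_{J(t_d)},\,G_{J_+},\,G_{J_-}\bigr)\Rightarrow(U_0,U_1,U_+,U_-).
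\]
The means converge too, since $\max_j|G_j|/\sqrt L$ is uniformly integrable. By \eqref{eq:gPsi}, Lemma~\ref{lem:width} and the choice of $s_d$, we have $\E U_1\ne\E U_0$.

For each of the four maximizers $J$, the event $\{J=j\}$ is increasing in $G_j$ when the other variables are fixed. Hence $\Prob(G_J\le-x)\le\Phi(-x)$, and the four limits take values in $[0,2]$. Adding the inequalities that express the optimality of $J_\pm$ and of $J(t_d)$ gives
\[
\sigma q_\pm(G_{J_\pm})-t_dG_{J_\pm}\ge\sigma q_\pm(G_{J(t_d)})-t_dG_{J(t_d)} .
\]
Multiply by $\sqrt n/L$ and use \eqref{eq:CF}. In the limit, $\pm U_\pm^2\ge\pm U_1^2$, that is, $U_-\le U_1\le U_+$. Consequently at least one of $U_+$ and $U_-$ has a different mean from $U_0$.

It remains to show that the first gap detects this difference. Let $\bm\xi$ be one of $\bm G$, $(q_+(G_j))_j$ and $(q_-(G_j))_j$, and let $\mathsf p$ be the density of its coordinates. Write $J$ and $\Delta$ for the maximizer and the first gap of $\bm W+\sigma\bm\xi$. Given the other variables, there is a threshold $y_j$ such that $J=j$ means $\xi_j>y_j$, while $\{J=j,\ \Delta>\sigma h\}$ means $\xi_j>y_j+h$. Shifting $\xi_j$ by $h>0$ and summing over $j$ gives
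\begin{equation}\label{eq:shift}
\Prob\bigl(\Delta>\sigma h,\ |\xi_J-h|\le3\sqrt L\bigr)
=\E\Bigl[\frac{\mathsf p(\xi_J+h)}{\mathsf p(\xi_J)};\ |\xi_J|\le3\sqrt L\Bigr].
\end{equation}
For the plus sign,
\begin{equation}\label{eq:psi}
\psi(y):=-(\log\mathsf p)'(y)=\frac{y+n^{-1/2}}{1+yn^{-1/2}} .
\end{equation}
By reflection, in all three cases $-(\log\mathsf p)'(y)=y+o(\sqrt L)$ uniformly for $|y|\le4\sqrt L$. Taking $h=u/\sqrt L$ in \eqref{eq:shift} yields
\[
\Prob(\Delta>\sigma u/\sqrt L)\to\E e^{-uU},\qquad u>0,
\]
where $U$ is $U_0$, $U_+$ or $U_-$, respectively. Nonnegative variables with different means have different Laplace transforms. Thus one of the two arrays violates (iii).
\end{proof}

\subsection{Bootstrap consistency}

\begin{proof}[Proof of Corollary~\ref{cor:boot}]
We have $\bm S_n^*=n^{-1/2}\sum_i(w_i-\bar w)\bm X_i$. Form $\tilde{\bm S}_n^*$ from the same data and an independent copy $(\tilde w_i)$ of the multipliers. The entries of $\Sig_i=\Var(\bm X_i)$ are bounded, so Hoeffding's inequality and a union bound give
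\[
\Bigl\|\frac1n\sum_i(w_i^2-1)\Sig_i\Bigr\|_{\max}+\Bigl\|\frac1n\sum_iw_i\tilde w_i\Sig_i\Bigr\|_{\max}=O_P(\sqrt{L/n}).
\]
Centering the multipliers changes these matrices by $O_P(n^{-1/2})$ in the same norm.

Now condition on the multipliers. There are sets of multiplier values, with probability tending to one, such that Proposition~\ref{prop:PD} applies along every sequence chosen from these sets. Unconditionally, the vectors $(ma_d\Delta^*_{n,m})_{m\le k}$ and $(ma_d\tilde\Delta^*_{n,m})_{m\le k}$ therefore converge jointly to independent copies of $(E_m)_{m\le k}$.

Let $\hat F$ be the distribution function of the first vector given the data, and let $F_\infty$ be that of its limit. The two vectors are i.i.d.\ given the data. Hence $\E\hat F(\bm t)\to F_\infty(\bm t)$ and $\E\hat F(\bm t)^2\to F_\infty(\bm t)^2$, so $\hat F(\bm t)\to F_\infty(\bm t)$ in probability. Continuity of $F_\infty$ makes the convergence uniform. Theorem~\ref{thm:main}(ii) completes the proof for bounded multipliers.

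For bounded data, the sample covariance converges to $\Sig$ in the maximum norm in probability, again by Hoeffding's inequality. Given the data, the Gaussian multiplier summands and the centered resampled observations have bounded $\psi_1$ norms. Theorem~\ref{thm:main}(ii) then applies conditionally.
\end{proof}

\subsection{The exponential model}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $I(x)=x-\log(1+x)$. Each $S_{n,j}$ has a log-concave density $\mathsf p$ with score \eqref{eq:psi}, and Stirling's inequality gives $\mathsf p(\sqrt nx)\le e^{-nI(x)}/(1+x)$. Its hazard rate $\mathsf h$ is nondecreasing and at least $\psi$.

Choose $x>0$ with $nI(x)=L$, and put $y=\sqrt nx$. From $x^2/\{2(1+x)\}\le I(x)\le x^2/2$ we get
\[
y\ge\theta,\qquad \frac y{1+x}\le\frac\theta{\sqrt{1+x}}\le\theta\,(1+\theta/\sqrt n)^{-1/2}.
\]
Thus $\Prob(T_{n,[1]}>y)\le d\,\mathsf p(y)/\psi(y)\le1/y\to0$. Since $\psi'\le1$ on $[0,\infty)$,
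\[
\frac1{\mathsf h(y)}\ge\int_0^\infty e^{-\psi(y)s-s^2/2}\,ds\ge\frac1{\psi(y)+1}.
\]
Hence $\mathsf h(y)\le\theta/\varrho$, where $\varrho^{-1}=(1+\theta/\sqrt n)^{-1/2}+2/\theta$.

The cumulative hazard maps the coordinates to independent standard exponentials, with order statistics $E_{[m]}$. With probability tending to one, for all $K$,
\[
\theta\,(T_{n,[1]}-T_{n,[K]})\ge\varrho\,(E_{[1]}-E_{[K]}).
\]
In case (i), $\liminf\varrho>1$ and $E_{[1]}-E_{[2]}$ is standard exponential, whereas $\theta\Delta_{Z,1}\Rightarrow E_1$. In case (ii), $\varrho\to1$ and $\liminf(\varrho-1)\log K>0$, whereas $E_{[1]}-E_{[K]}-\log K\Rightarrow-\log\Gamma_1$. Both claims follow.
\end{proof}

\section{Proofs for growing ranks}\label{app:B}

Throughout this appendix the assumptions of Theorem~\ref{thm:long} hold. Proposition~\ref{prop:ex}(iii) gives $a_d\sim\theta$, so Proposition~\ref{prop:PD} applies with $\lambda=\theta/\kappa$. All functions below are evaluated at $\bm S_n$. For $u\ge0$ put
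\[
\ell_j=\frac{e^up_j}{1+e^up_j},\qquad N(u)=\sum_j\ell_j,\qquad
q_j=\frac{\ell_j}{N(u)},\qquad R(u)=\log N(u)-\kappa u .
\]
Thus $N(u)\ge1/2$ is a smoothed count of the weights above $e^{-u}$. We show that $R$ is almost constant from a large fixed $u$ up to $u$ of order $\log K$.

\subsection{Growth of the smoothed count}

\begin{lemma}\label{lem:depth}
For large $d$ and all $u\ge0$, $\E\sum_jq_j|S_{n,j}-\theta|\le C(1+L/\sqrt n+u/\theta)$.
\end{lemma}

\begin{proof}
Write $e_d=1+L/\sqrt n$. Lemma~\ref{lem:first}(b) gives $\E e^{\theta f_\theta}\le\exp(\theta^2+C\theta^3/\sqrt n)$, so $\E(f_\theta-\theta)_+\le Ce_d$. Inequality \eqref{eq:lower} with $\eta=1/\theta$ gives $g(0)\ge\theta-C$. By Lemma~\ref{lem:first}(a), $\E f_\lambda\ge\theta-Ce_d$. Since $f_\lambda\le f_\theta$,
\[
\E|f_\lambda-\theta|+\E(f_\theta-f_\lambda)\le Ce_d .
\]
Next, $S_{n,j}=f_\lambda-\lambda^{-1}\log(1/p_j)$ and $q_j\le2e^up_j$. Jensen's inequality yields
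\[
(1-\kappa)\sum_jq_j\log(1/p_j)\le\log\Bigl(2e^u\sum_jp_j^\kappa\Bigr)=\log2+u+\theta(f_\theta-f_\lambda).
\]
The two displays prove the lemma.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
If $u_1\to\infty$ and $u_1=O(\log K)$, then for every $\delta\in(0,1)$,
\[
\lim_{u_0\to\infty}\limsup_{d\to\infty}\Prob\{|R(u_1)-R(u_0)|>\delta\}=0 .
\]
\end{lemma}

\begin{proof}
Let $\varphi:\R\to[0,1]$ be smooth, with $\varphi(0)=0$ and $\varphi=1$ outside $[-\delta,\delta]$. For $u\ge u_0$ put $A=R(u)-R(u_0)$. Then
\begin{equation}\label{eq:flow}
\frac d{du}\E\varphi(A)=\E\Bigl[\varphi'(A)\Bigl\{\sum_jq_j(1-\ell_j)-\kappa\Bigr\}\Bigr].
\end{equation}
By Lemma~\ref{lem:tame}, the functions $q_j$ and $e^A$ are tame, uniformly in $u$ and $u_0$. Put $F_j=q_j\varphi'(A)$. Since $\nabla\log\ell_j=\lambda(1-\ell_j)(\bm e_j-\bm p)$,
\[
\nabla F_j=\lambda\varphi'(A)q_j(1-\ell_j)(\bm e_j-\bm p)+q_j\{\varphi''(A)\nabla A-\varphi'(A)\nabla\log N(u)\}.
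\]
The vector in braces does not depend on $j$ and has $\ell_1$ norm at most $C\lambda$. Using $\Sigma_{jj}=1$ and $\lambda_{\max}(\Sig)\le\Lambda$, we obtain
\[
\Bigl|\sum_j\bm e_j^\top\Sig\nabla F_j-\lambda\varphi'(A)\sum_jq_j(1-\ell_j)\Bigr|\le C\lambda\|\bm q\|_2\,\mathbf1\{|A|\le1\}.
\]
On $\{|A|\le1\}$ we have $\|\bm q\|_2^2\le1/N(u)\le e^{1-\kappa(u-u_0)}/N(u_0)$.

Apply Lemma~\ref{lem:ibp} to $F_j$ with $\bm v=\bm e_j$, and sum over $j$. Because $\kappa=\theta/\lambda$, the absolute value of \eqref{eq:flow} is at most
\[
C\Bigl\{\lambda^{-1}\E\sum_jq_j|S_{n,j}-\theta|+\tau+e^{-\kappa(u-u_0)/2}\,\E N(u_0)^{-1/2}\Bigr\}.
\]
Integrate from $u_0$ to $u_1$ and use Lemma~\ref{lem:depth}:
\begin{equation}\label{eq:rigid}
\Prob\{|R(u_1)-R(u_0)|>\delta\}\le C_\delta\Bigl\{u_1\sqrt{L/n}+\frac{u_1}{\sqrt L}+\frac{u_1^2}L+\E N(u_0)^{-1/2}\Bigr\}.
\end{equation}
The first three terms tend to zero by \eqref{eq:K}.

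For fixed $z=e^{u_0}$ we have $N(u_0)=z-\sum_jz^2p_j^2/(1+zp_j)$, and this expression is continuous on $\mathcal K$. Jointly with the ranked weights, therefore,
\[
N(u_0)\Rightarrow N_\infty(u_0):=\sum_m\{1+e^{-u_0}(\Gamma_m/D)^{1/\kappa}\}^{-1}.
\]
Since $\Gamma_m/m\to1$, almost surely
\begin{equation}\label{eq:div}
\lim_{u_0\to\infty}e^{-\kappa u_0}N_\infty(u_0)=c_\kappa D,\qquad c_\kappa=\int_0^\infty\frac{dt}{1+t^{1/\kappa}} .
\end{equation}
By bounded convergence, the last term in \eqref{eq:rigid} vanishes when $d\to\infty$ and then $u_0\to\infty$.
\end{proof}

\subsection{From the smoothed count to the $K$th coordinate}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Let $u_1=\kappa^{-1}\log K$. Lemma~\ref{lem:rigid}, the joint convergence for fixed $u_0$, and \eqref{eq:div} give
\begin{equation}\label{eq:joint}
\bigl(p_{[1]},\dots,p_{[k]},\,N(u_1)/K\bigr)\Rightarrow(Q_1,\dots,Q_k,\,c_\kappa D).
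\end{equation}
The lemma also applies at $u_1+\log z$ for each fixed $z>0$. Let $\nu$ place mass $1/N(u_1)$ at each of the points $e^{-u_1}/p_j$. Then, in probability,
\[
\int\frac z{z+y}\,\nu(dy)=\frac{N(u_1+\log z)}{N(u_1)}\to z^\kappa=\int_0^\infty\frac z{z+y}\,\frac{d(y^\kappa)}{c_\kappa}.
\]

Every subsequence has a further subsequence along which this holds almost surely for all rational $z$. The measures $\nu(dy)/(1+y)$ are probability measures on the compact interval $[0,\infty]$. Uniqueness of the Stieltjes transform identifies each of their limit points as $d(y^\kappa)/\{c_\kappa(1+y)\}$. Hence $\nu([0,y])\to y^\kappa/c_\kappa$ in probability, locally uniformly in $y$.

The point $y_K=e^{-u_1}/p_{[K]}$ satisfies $\nu([0,y_K))\le K/N(u_1)\le\nu([0,y_K])$. By \eqref{eq:joint}, $K/N(u_1)$ is tight in $(0,\infty)$. Thus $y_K^\kappa=c_\kappa K/N(u_1)+o_P(1)$, which shows that $Kp_{[K]}^\kappa\Rightarrow D$ jointly with \eqref{eq:joint}. Finally, jointly for $m\le k$,
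\[
\theta\,(T_{n,[m]}-T_{n,[K]})-\log K=\log\frac{p_{[m]}^\kappa}{Kp_{[K]}^\kappa}\Rightarrow\log\frac{Q_m^\kappa}D=-\log\Gamma_m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fwer}]
Let $r=o(K)$ be the number of nonzero means, and let $T^0_{[m]}$ be the order statistics of the other coordinates. Then $T^0_{[K]}\le Y_{[K]}\le T^0_{[K-r]}$. Theorem~\ref{thm:long} applies to these coordinates with rank $K$ and with rank $K-r$. Replacing $d$ by $d-r$ multiplies $\theta$ by $1+O(1/L)$, which does not affect the limit.

For both choices $K'\in\{K,K-r\}$, therefore,
\[
\Prob\{T^0_{[k]}>T^0_{[K']}+\theta^{-1}\log(K/x_\alpha)\}\to\Prob(\Gamma_k<x_\alpha)=\alpha .
\]
These two probabilities bracket $\Prob(T^0_{[k]}>\hat c)$. The theorem also gives $T^0_{[1]}-T^0_{[K]}=o_P(1)$. Lemma~\ref{lem:first}(c) and the proof of Proposition~\ref{prop:ex}(iii) give $T^0_{[1]}/\theta\to1$ in probability, and hence $\hat c/\theta\to1$.
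\end{proof}

\end{document}
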